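# Up to Self-Loops, Spiders Characterize the Graphs on Which Monotone Continuous Argumentation Semantics Cannot Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular semantics evaluate weighted bipolar argumentation graphs by an iteration that can diverge on cycles. Potyka proposed replacing the iteration with a differential equation and asked when the resulting continuous model converges. We determine exactly which attack and support relations between distinct arguments exclude periodic behaviour for all monotone modular semantics, when self-loops and edge weights are arbitrary. Every strongly connected component must be a *symmetric spider*: a tree of mutual attacks and mutual supports with at most one branching point.

On these graphs, the continuous model always meets the usual termination criterion. It converges if the update function is strictly monotone and all fixed points are regular. No bound on degrees or Lipschitz constants is needed. On every other graph, after adding self-supports, some strictly monotone semantics has a periodic model. The first result carries Smillie's theorem on tridiagonal systems, with a slightly weaker conclusion, from paths to spiders. The second shows that it extends to no other tree.

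We also show that, among smooth anonymous aggregation functions with nonvanishing derivatives, only rescaled sums exclude periodic solutions on all symmetric graphs for all monotone influence functions.

## 1 Introduction

In weighted bipolar argumentation, attackers lower and supporters raise the initial weight of an argument. A modular semantics [12] describes this by an aggregation function and an influence function, which together define an update function. Iterating the update function yields final strength values on acyclic graphs, but may diverge on cyclic ones.

Potyka [15] showed that the iteration converges when the update function is a contraction, and that this guarantee restricts how far strength values can move. To avoid the restriction, he replaced the iteration with a differential equation that has the same fixed points. He left open under which conditions this continuous model converges. Continuization has become a standard remedy for divergence [17, 22], but its support beyond acyclic and contractive instances is mostly experimental.

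Acyclicity is an attractive condition because it concerns only the graph and works for all semantics. We ask how far continuization extends guarantees of this kind. We assume that semantics are monotone, that is, stronger supporters never hurt and stronger attackers never help. We place conditions only on the relations between distinct arguments, so self-loops and edge weights are arbitrary.

In this setting there is an exact answer. Periodic behaviour is impossible if and only if every strongly connected component is a symmetric spider. On such graphs, the model also converges when the update function is strictly monotone and its fixed points are regular.

The boundary is not visible to linearization. On a tree of mutual attacks and mutual supports, every Jacobian has real eigenvalues, and sum-based semantics have an energy function. Nevertheless, a tree with six self-supporting arguments can oscillate. Trees with one branching point cannot, however many branches meet there and however their strength values are aggregated.

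Section 3 proves the guarantees and Section 4 constructs the periodic models. Section 5 asks the complementary question of which aggregation functions exclude periodic solutions on all symmetric graphs. Under smoothness and anonymity assumptions, these are exactly the rescaled sums.

## 2 BAGs and Continuous Modular Semantics

We follow [15], but allow edge weights as in [16].

**Definition 2.1 (BAG, Skeleton).** A *BAG* consists of arguments $1,\dots,n$, a weight vector $w\in[0,1]^n$ and parent vectors $g_i\in[-1,1]^n$. Argument $j$ *supports* $i$ if $g_{ij}>0$ and *attacks* $i$ if $g_{ij}<0$. Edges are *unweighted* if all $g_{ij}\in\{-1,0,1\}$. The *skeleton* is the signed directed graph of attacks and supports between distinct arguments.

**Definition 2.2 (Monotone Semantics).** A *basic modular semantics* provides

- for every parent vector $g$, a Lipschitz-continuous aggregation function $\alpha_g:[0,1]^n\to\mathbb R$ that depends only on the coordinates with $g_j\ne0$, where $\alpha_0=0$;
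- for every weight $w$, a Lipschitz-continuous influence function $\iota_w:\mathbb R\to[0,1]$ with $\iota_w(0)=w$.

We call it a *monotone semantics* if every $\iota_w$ is nondecreasing, and $\alpha_g$ is nondecreasing in supporters and nonincreasing in attackers.

DF-QuAD, the Euler-based semantics and the quadratic energy model are monotone. We will mention two influence functions explicitly:

$$\text{Euler-based: }\ 1-\frac{1-w^2}{1+we^{a}},\qquad p\text{-Max}(\kappa):\ w-w\,h(-a/\kappa)+(1-w)\,h(a/\kappa),$$

where $h(a)=a_+^p/(1+a_+^p)$ and $a_+=\max\{a,0\}$.

The *update function* $f$ has components $f_i=\iota_{w_i}\circ\alpha_{g_i}$. The *continuous model* is the solution of

$$\sigma'=f(\sigma)-\sigma \tag{1}$$

with $\sigma(0)=w$. We use the maximum norm throughout. An *invariant box* is a product $X\subseteq[0,1]^n$ of nondegenerate closed intervals with $f(X)\subseteq X$. The cube $[0,1]^n$ is one. Solutions of (1) that start in $X$ stay in $X$.

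**Definition 2.3 (Settling, Strictness, Regularity).**

1. A solution *settles* if $\liminf_{t\to\infty}\|\sigma'(t)\|=0$.
2. $f$ is *strict* on $X$ if, on $X$, each $f_i$ is strictly increasing in every supporter $j\ne i$ and strictly decreasing in every attacker $j\neq i$.
3. A fixed point is *regular* if it lies in the interior of $X$, $f$ is $C^1$ near it, and $I-Df$ is invertible there.

Implementations stop when $\|\sigma'\|$ falls below a tolerance [14]. A solution that settles meets this criterion for every tolerance. A nonconstant periodic solution neither settles nor converges.

**Definition 2.4 (Symmetric Spider).** A signed directed graph is *symmetric* if every edge has a reverse edge of the same sign. It is a *symmetric spider* if, in addition, the underlying undirected graph is a tree with at most one vertex of degree greater than 2.

A spider consists of a *centre* and any number of paths, its *legs*, attached to the centre. Single arguments, paths and stars are spiders.

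## 3 Convergence on Spiders

**Theorem 3.1 (Characterization).** Let $\Gamma$ be a skeleton.

1. Suppose that every strongly connected component of $\Gamma$ is a symmetric spider. Consider any BAG with skeleton $\Gamma$, any monotone semantics, and any solution $\sigma$ of (1) in an invariant box $X$.
   - (a) $\sigma$ settles.
   - (b) If $f$ is strict on $X$, then $\frac1T\int_0^T\|\sigma'\|\,dt\to0$. If $\Gamma$ is also strongly connected, then $\sigma'(t)\to0$, and $\sigma$ converges whenever $X$ contains only finitely many fixed points.
   - (c) If $f$ is strict on $X$ and all fixed points in $X$ are regular, then $\sigma$ converges.
2. Otherwise, there are a monotone semantics and a BAG with skeleton $\Gamma$, in which every argument supports itself, such that $f$ is strict on $[0,1]^n$ and the continuous model is periodic and not constant.

The condition can be checked in linear time. It does not restrict the edges between different components. We prove item 1 in this section and item 2 in the next.

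**Example 3.2.** Let two arguments of weight 1 attack each other. Discrete DF-QuAD alternates between $(1,1)$ and $(0,0)$, while the continuous model converges to $(\frac12,\frac12)$. So item 1(a) has no discrete counterpart.

### 3.1 Sign Changes in a Leg

Consider a symmetric spider whose outside parents have constant strength. Since it is a tree, we can replace some coordinates $x_i$ with $1-x_i$ so that all its edges become supports.

We obtain a *spider system* $x'=F(x)$ on a forward invariant box. Here $F$ is Lipschitz-continuous, and $F_i$ depends only on $x_i$ and the neighbours of $i$. It is nondecreasing in the neighbours. The system is *strict* if this dependence is strictly increasing. We write $\Phi_t$ for its flow.

We extend $F_i$ to all real vectors by
$$F_i(\pi x)+\sum_{j\text{ neighbour of }i}\big(x_j-(\pi x)_j\big),$$
where $\pi$ is the projection onto the box. This preserves monotonicity and strictness. Let $L$ be a Lipschitz constant.

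We call the coordinate of the centre $c$. When considering one leg, we number its coordinates $y_1,\dots,y_m$ from the centre outwards and set $y_0=c$. We add a dummy coordinate $y_{m+1}\equiv0$ to the right-hand side of the last equation. The leg then satisfies

$$y_j'=F_j(y_{j-1},y_j,y_{j+1}),\qquad j=1,\dots,m.$$

A *profile* of the leg is a real vector $p=(p_0,\dots,p_{m+1})$ with $F_j(p_{j-1},p_j,p_{j+1})=0$ for $j=1,\dots,m$. We do not require $p_{m+1}=0$.

Each $F_j$ differs from $y_{j-1}+y_{j+1}$ by a bounded function. Hence every pair $(p_0,p_1)$ extends to a profile, and the profiles with $(p_0,p_1)$ in a compact set form a compact set.

Let $\delta_j=y_j-p_j$. We write $Z_p(x)$ for the number of sign changes in $(\delta_0,\dots,\delta_{m+1})$ after deleting zeros.

**Lemma 3.3 (Sign Changes).** Consider a solution on a compact time interval on which $c<p_0$.

1. $Z_p$ is nonincreasing.
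2. Suppose that $y_1=p_1$ and $F_1(p_0,y_1,y_2)<0$ at a time other than the left endpoint. Then $Z_p$ is not constant.

*Proof.* 1. This is the classical variation-diminishing argument [18]. Subtract the profile equations from the differential equations and change one variable at a time. This gives $\delta'=A(t)\delta$, where $A$ is bounded, measurable and tridiagonal, with nonnegative off-diagonal entries. Row $0$ has the single entry $\delta_0'/\delta_0$, and row $m+1$ is zero.

The solution operator is a limit of products of two kinds of operations. One multiplies an entry by a positive number. The other adds to an entry a nonnegative multiple of an adjacent entry. Neither increases the number of sign changes, and nor does passing to a limit.

2. Since $F_1(p_0,p_1,p_2)=0$, we have $y_2<p_2$ at that time. Moreover, $y_1'\le F_1(p_0,y_1,y_2)<0$. So the signs of $\delta$ begin with $(-,0,-)$ at that time and with $(-,+,-)$ just before. All other nonzero entries have the same sign just before. Hence $Z_p$ drops. ∎

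We call a state *transversal* to $p$ if $\delta_0\ne0$ and, for $1\le j\le m$, $\delta_j=0$ implies $\delta_{j-1}\delta_{j+1}<0$. If $x$ is transversal to $p$, then for $(\tilde x,\tilde p)$ near $(x,p)$ the number $Z_{\tilde p}(\tilde x)$ depends only on the sign of $\tilde p_{m+1}$.

**Lemma 3.4 (Transversality).** In a strict spider system, every open time interval on which $c<p_0$ contains a time at which the state is transversal to $p$.

*Proof.* Shrink the interval until each $\delta_j$ vanishes either everywhere or nowhere on it. Suppose that $\delta_j\equiv0$ with $1\le j\le m$. Then
$$F_j(y_{j-1},p_j,y_{j+1})=0=F_j(p_{j-1},p_j,p_{j+1}).$$
By strictness, $\delta_{j-1}$ and $\delta_{j+1}$ have opposite signs or both vanish. In the second case, repeating the argument towards the centre gives $\delta_0=0$, a contradiction. ∎

The next lemma connects the legs with the centre. It says that the centre can descend from a maximum only if some leg would descend even with the centre held at that maximum.

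**Lemma 3.5 (Turning).** Let $c(t_0)=M$, $c'(t_0)=0$ and $c\le M$ on $[t_0,t_1]$. Suppose that $F_1(M,y_1,y_2)\ge0$ on $[t_0,t_1]$ for every leg. Then $c\equiv M$ on this interval, and the first coordinate of every leg is nondecreasing on it.

*Proof.* Let $a=M-c\ge0$. In every leg we have $y_1'\ge-La$, and so $y_1(t)\ge y_1(t_0)-L\int_{t_0}^ta$. The right-hand side of the equation for $c$ vanishes at $t_0$ and is nondecreasing in these coordinates. Therefore
$$a'\le La+L^2\int_{t_0}^ta.$$
Gronwall's inequality gives $a\equiv0$, and hence $y_1'\ge0$. ∎

### 3.2 Excluding Recurrence

Intuitively, by Lemma 3.5, the turn at the highest value of the centre costs some leg a sign change. By Lemma 3.3, the leg could regain it only if the centre rose higher. So the system cannot return to an earlier state.

A *minimal set* is a nonempty compact invariant set in which every forward orbit is dense.

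**Proposition 3.6 (Minimal Sets).** In a spider system, $c$ is constant on every minimal set.

*Proof.* Let $M$ be the maximum of $c$ on a minimal set $\Omega$. Suppose that $F_1(M,y_1,y_2)<0$ for some leg at some $x\in\Omega$. Choose a profile with $p_1=y_1$, $p_0>M$ and $F_1(p_0,y_1,y_2)<0$.

The orbit of $x$ comes arbitrarily close to $x$ at arbitrarily late times, and $y_1'<0$ at $x$. So the situation of Lemma 3.3(2) occurs at arbitrarily late times. But $Z_p$ is a nonincreasing nonnegative integer, a contradiction.

Hence Lemma 3.5 applies to an orbit in $\Omega$ that starts with $c=M$. On this dense orbit, $c\equiv M$. ∎

For strict systems we can exclude a much weaker form of recurrence. States $x^1,\dots,x^K$, with $x^{K+1}=x^1$, form a *closed chain* if for every $k$ there is a sequence of solution segments, indexed by $\nu$, such that

- their durations tend to infinity,
- their initial states tend to $x^k$, and
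- their final states tend to $x^{k+1}$.

**Proposition 3.7 (Closed Chains).** In a strict spider system, every closed chain contains an equilibrium.

*Proof.* Suppose that no $x^k$ is an equilibrium. Let $M_\nu$ be the maximum of $c$ over the $K$ segments with index $\nu$. Passing to a subsequence, we may assume $M_\nu\to M$. Then $c\le M$ on the forward orbits of all $x^k$.

We may *shift* the chain by times $\tau_k\ge0$. This replaces $x^k$ with $\Phi_{\tau_k}(x^k)$, and lets the $k$-th segments begin $\tau_k$ later and end $\tau_{k+1}$ later. By continuous dependence on initial states, the result is a closed chain with the same $M$.

We use the following observation twice.

> (∗) Let $p^\nu\to p$ be profiles of one leg such that $p^\nu_0>M_\nu$ and all $p^\nu_{m+1}$ have the same sign. If all $x^k$ are transversal to $p$, then for large $\nu$ the number $Z_{p^\nu}$ is constant on every segment with index $\nu$.

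Indeed, it is nonincreasing on each segment. By transversality, its final value on each segment equals its initial value on the next one, cyclically.

*Step 1: $F_1(M,y_1,y_2)\ge0$ for every leg at every state $\Phi_t(x^k)$ with $t>0$.*

Suppose that this fails at $x=\Phi_t(x^k)$. Choose a profile with $p_1=y_1$, $p_0>M$ and $F_1(p_0,y_1,y_2)<0$ at $x$. By Lemma 3.4, we can shift by times smaller than $t$ so that all states of the chain are transversal to $p$.

Since $y_1'<0$ at $x$, for large $\nu$ the $k$-th segment crosses $y_1=p_1$ close to $x$. Lemma 3.3(2) contradicts (∗) with $p^\nu=p$.

*Step 2: $c<M$ at every state $\Phi_t(x^k)$ with $t>0$.*

Otherwise, Step 1 and Lemma 3.5 show that from time $t$ on, $c\equiv M$ and the first coordinates of the legs are nondecreasing. Since $c'\equiv0$, strictness forces these coordinates to be constant. The equation $F_1=0$ then forces $y_2$ to be constant, and so on along each leg. Thus $\Phi_t(x^k)$ is an equilibrium. By uniqueness of solutions, so is $x^k$, a contradiction.

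After a shift by 1, we may therefore assume that $c<M$ at $\Phi_t(x^k)$ for all $t\ge0$.

*Step 3: the turn at the maximum.*

For large $\nu$, we now have $c<M_\nu$ during the first unit of time of each segment, and during the unit of time that begins at its end. So $M_\nu$ is attained in the interior of some segment, after its first unit of time, and $c$ is not constant afterwards.

By Lemma 3.5, there are a leg and a time $t_\nu>1$ in that segment at which $F_1(M_\nu,y_1,y_2)<0$. Choose a profile $p^\nu$ of this leg with
$$p_1^\nu=y_1(t_\nu),\qquad M_\nu<p_0^\nu<M_\nu+1/\nu,\qquad F_1\big(p_0^\nu,y_1(t_\nu),y_2(t_\nu)\big)<0.$$
Along a subsequence, the leg and the sign of $p^\nu_{m+1}$ are fixed, and $p^\nu$ converges to a profile $p$ with $p_0=M$.

By Lemma 3.4, we can shift by times smaller than 1 so that all states of the chain are transversal to $p$. This neither changes $M_\nu$ nor removes the time $t_\nu$. Lemma 3.3(2) again contradicts (∗). ∎

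### 3.3 From Spiders to BAGs

To combine components, we use the following case of a theorem of Thieme [20, Section 4].

> Let $x'=F(t,x)$ be a Lipschitz-continuous system with $F(t,\cdot)\to F$ uniformly on a compact set that is forward invariant for both systems. Suppose that the equilibria of $F$ in this set are finite in number and hyperbolic, and that every solution of $x'=F(x)$ in it converges. Then every solution of the first system in this set converges, unless $F$ has a cycle of equilibria there.

A *cycle of equilibria* is a cyclic sequence of one or more equilibria, each joined to the next by a nonconstant orbit.

*Proof of Theorem 3.1(1).* We begin with a reduction. Suppose that some coordinates are not constant on a forward invariant set. Take the subgraph of $\Gamma$ induced by them, and a strongly connected component of it without incoming edges. This component is a connected part of a symmetric spider, so it is a symmetric spider. Its outside parents are constant, so its coordinates follow a spider system.

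(a) The set of limit points of $\sigma$ contains a minimal set. If this were not a single point, the reduction would give a minimal set of a spider system with nonconstant centre, contradicting Proposition 3.6. So some limit point of $\sigma$ is a fixed point of $f$, and $\sigma$ settles.

(b) Every limit point of a solution of a spider system forms a closed chain with $K=1$. In the strict case it is an equilibrium by Proposition 3.7. For strongly connected $\Gamma$, this gives $\sigma'\to0$. The set of limit points is connected, so it is a single point if there are finitely many fixed points.

For general $\Gamma$, the reduction shows that every state that is a limit point of its own orbit is a fixed point. By Poincaré recurrence, every invariant probability measure on $X$ is concentrated on fixed points. All weak limit points of the time averages of $\sigma$ are invariant measures. Hence the time average of $\|f(\sigma)-\sigma\|$ tends to 0.

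(c) Order the components topologically and assume that all components before a component $C$ converge. The equations for $C$ then tend uniformly to a strict spider system.

By Brouwer's theorem, applied to the later components, every equilibrium of this system extends to a fixed point of $f$ in $X$. That fixed point is regular, and $I-Df$ is block triangular. So the equilibrium is interior and has an invertible Jacobian $(a_{ij})$.

Since $C$ is a tree, this Jacobian has the same characteristic polynomial as the symmetric matrix with the same diagonal and off-diagonal entries $\sqrt{a_{ij}a_{ji}}$. Its eigenvalues are therefore real and nonzero. Thus the equilibria are hyperbolic and finite in number. By the argument for (b), all solutions of the limit system converge.

Suppose that there is a cycle of equilibria. On each connecting orbit, choose a state $x^k$ close to the equilibrium at which the orbit ends. By the Hartman–Grobman theorem, the flow near that equilibrium is conjugate to a linear saddle. Hence some solutions start arbitrarily near $x^k$, stay near the equilibrium arbitrarily long, and leave arbitrarily near a given state of the next connecting orbit. They then follow that orbit to $x^{k+1}$.

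So the $x^k$ form a closed chain without equilibria, contradicting Proposition 3.7. By Thieme's theorem, the coordinates in $C$ converge. ∎

For common building blocks, the assumptions of (c) hold for almost all weights.

**Corollary 3.8.** Fix parent vectors such that every strongly connected component of the skeleton is a symmetric spider. Let the aggregation function be strictly monotone in all parents and $C^1$ on $(0,1)^n$. Let the influence function be Euler-based, or $p$-Max$(\kappa)$ with $p\ge2$ and any $\kappa>0$. Then the continuous model converges for almost all $w\in(0,1)^n$.

*Proof.* Aggregates are bounded. So some box $X\subset(0,1)^n$ contains $w$ and the range of $f$ in its interior, and $f$ is strict on $X$.

Both influence functions are jointly $C^1$ with $\partial\iota/\partial w>0$. Hence the pairs $(s,w)$ with $f(s)=s$ form an $n$-dimensional $C^1$ manifold. By Sard's theorem, almost every $w$ is a regular value of the projection $(s,w)\mapsto w$. For these $w$, all fixed points are regular. ∎

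The corollary covers Sum, Product and the ratio-sensitive aggregation $(S-A)|S-A|/(S+A)$ of [1], where $S$ and $A$ are the total support and attack.

## 4 Periodic Models on All Other Skeletons

We first choose a periodic curve and then construct a semantics that follows it.

### 4.1 Realizing a Curve

Let $\gamma_{ij}\in\{-1,0,1\}$ be the sign of the edge from $j$ to $i$ in $\Gamma$, with $\gamma_{ii}=0$. Define the sublinear function
$$\rho_i(\xi)=|\xi_i|+\sum_j(\gamma_{ij}\xi_j)_+.$$
Let $x(t)\in\mathbb R^n$ be a smooth periodic curve. We regard times as points on a circle, with distance $|s-t|$. Argument $i$ is *driven* if there are $L,\eta>0$ such that

$$x_i'(s)-x_i'(t)+\eta|s-t|\le L\,\rho_i\big(x(s)-x(t)\big)\quad\text{for all }s,t. \tag{2}$$

Because of the margin $\eta$, a driven argument remains driven when the other coordinates are changed slightly in the $C^1$ norm.

**Lemma 4.1 (Criterion).** Argument $i$ is driven if both of the following hold.

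- (D1) Whenever $x_i'(t)=0$, some $j$ satisfies $\gamma_{ij}\,x_j'(t)\,x_i''(t)>0$.
- (D2) Whenever $s\ne t$, $x_i(s)=x_i(t)$ and $x_i'(s)\ge x_i'(t)$, some $j$ satisfies $\gamma_{ij}(x_j(s)-x_j(t))>0$.

*Proof.* Otherwise (2) fails for $L=\nu$ and $\eta=1/\nu$ at some times $s_\nu\ne t_\nu$. Along a subsequence, they converge to $s$ and $t$.

If $s\ne t$, then $\rho_i(x(s)-x(t))=0$ and $x_i'(s)\ge x_i'(t)$. This contradicts (D2).

If $s=t$, we may assume that $s_\nu-t_\nu$ has a fixed sign $\varsigma$. Dividing by $|s_\nu-t_\nu|$ gives $\rho_i(\varsigma x'(t))=0$ and $\varsigma x_i''(t)\ge0$. This contradicts (D1). ∎

**Proposition 4.2 (Realization).** Let $D$ be a nonempty set of driven arguments with nonconstant coordinates. Suppose that all other arguments satisfy linear equations $x_i'=\sum_jb_{ij}x_j$, where

- each $b_{ij}$ with $j\ne i$ is zero or has the sign $\gamma_{ij}$, and
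- all eigenvalues of $(b_{ij})_{i,j\notin D}$ have negative real part.

Then the conclusion of Theorem 3.1(2) holds for $\Gamma$.

*Proof.* Add $\varepsilon\sum_j\gamma_{ij}x_j$ to the linear equations and call their new right-hand sides $F_i$. Keep the coordinates in $D$. For small $\varepsilon>0$, the linear equations have a unique periodic solution, which is $C^1$-close to the old one. Replace $x$ accordingly.

For $i\in D$, let $h_i=x_i'-\varepsilon\sum_j\gamma_{ij}x_j$. If $\varepsilon$ is small, (2) gives $h_i(s)-h_i(t)\le L\rho_i(x(s)-x(t))$. As in McShane's extension theorem [11], define
$$F_i(\xi)=\min_t\big[h_i(t)+L\rho_i(\xi-x(t))\big]+\varepsilon\sum_j\gamma_{ij}\xi_j.$$
Then $x'=F(x)$. Every $F_i$ is Lipschitz-continuous and depends only on $\xi_i$ and the parents of $i$. It is strictly monotone in these parents, with the required signs.

After translating and scaling, we may assume that $x(t)\in[\frac14,\frac34]^n$. Choose $\tau>0$ so small that $\xi_i+\tau F_i(\xi)$ is increasing in $\xi_i$, and lies in $[\frac18,\frac78]$ along the curve.

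Let $w=x(0)$, $g_{ij}=\gamma_{ij}$ for $j\ne i$, and $g_{ii}=\frac12$. These parent vectors are pairwise different. Let $\iota$ be 1-Max(1). Choose strictly increasing Lipschitz-continuous functions $\beta_i:\mathbb R\to\mathbb R$ that agree with $\iota_{w_i}^{-1}$ on $[\frac18,\frac78]$. Define
$$\alpha_{g_i}(\xi)=\beta_i\big(\xi_i+\tau F_i(\xi)\big),$$
and use Sum for all other parent vectors. This semantics is monotone, $f$ is strict, and the continuous model is $x(\tau t)$. ∎

The edge weight $\frac12$ serves only to make the parent vectors different. If they already differ with $g_{ii}=1$, as in every tree with at least three arguments, unweighted edges suffice.

### 4.2 A Tree with Two Branching Points

Consider the following tree, in which all edges are mutual supports.

```
a       d
 \     /
  u — v
 /     \
b       e
```

**Proposition 4.3 (Six Arguments).** There is a smooth periodic curve on which $u,v,a,d,e$ are nonconstant and driven, and $b'=u-b$.

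*Proof.* **The coordinates $u$ and $v$.** Let $(u,v)$ run through the closed polygon $A_0A_1\cdots A_{11}$, where $A_{k+6}=-A_k$ and

| | $A_0$ | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $A_5$ | $A_6$ |
|---|---|---|---|---|---|---|---|
| $u$ | 6 | 7 | −1 | 0 | 9 | 8 | −6 |
| $v$ | −6 | −5 | 4 | 5 | −1 | −2 | 6 |

At each vertex exactly one coordinate reverses direction. Smooth both coordinates very close to the vertices, keeping their values at the vertices and keeping the central symmetry. Do this so that the reversals are nondegenerate extrema and the derivatives have no other zeros.

We call the arc from $A_0$ to $A_6$ the *first half* and the rest the *second half*. We also divide the curve into four arcs:

- $E_1$ is the closed arc from $A_2$ to $A_4$, on which $u$ rises from $-1$ to $9$;
- $E_2$ is the open arc from $A_4$ to $A_8$, on which $u$ falls to $-7$ and then rises to $1$;
- $E_3=-E_1$ and $E_4=-E_2$.

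For times $s\ne t$, the curve has two properties.

- (G1) If $u(s)=u(t)$, and $s\in E_1$ or $t\in E_3$, then $v(s)>v(t)$.
- (G2) If $v(s)=v(t)$, $s$ is in the first half and $t$ is in the second, then $u(s)>u(t)$.

We first check them on the polygon. Apart from $A_0$ and $A_6$, we have $u+v>0$ on the first half and $u+v<0$ on the second. This gives (G2), and it shows that the second half lies below $E_1$.

The arc $E_1$ is the graph of the concave function $\min\{5+u,\,5-2u/3\}$ on $[-1,9]$. Over this interval, the other segments of the first half have the endpoints $A_0,A_1,A_2,A_4,A_5$ and $(-1,22/7)$. Except for $A_2$ and $A_4$, these lie strictly below the graph. This proves (G1) for $E_1$, and symmetry gives it for $E_3$.

Both properties survive the smoothing. The inequalities have a positive margin, except for pairs of times near an endpoint of the arcs concerned. There they hold because the coordinate that does not reverse is strictly monotone.

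**The leaf $b$.** Parametrize the curve with period 2, so that a time shift by 1 changes the signs of $u$ and $v$. Let it start at the point of $E_1$ with $u=-\frac12$, and stay within distance $\theta$ of that point until time $1-\theta$.

Let $b$ be the periodic solution of $b'=u-b$. As $\theta\to0$, $u$ tends in $L^1$ to a square wave, and $b$ tends uniformly to a continuous function with value $-\frac12\tanh\frac12$ at time 1. The arc $E_2$ is traversed during $(1-\theta,1)$. So for small $\theta$,
$$b<0\text{ on }E_2,\qquad b>0\text{ on }E_4.$$

**The leaf $a$.** The times with $u\ge8$ form a single arc. Let $a$ have a nondegenerate minimum $-1$ where this arc begins, and let $a=0$ where it ends. Let $a'>0$ during the half period after the minimum, and let $a(t+1)=-a(t)$.

Condition (D1) holds for $a$ because $u$ rises at the minimum of $a$ and falls at its maximum. For (D2), consider a level in $(-1,0]$. It is crossed upwards while $u\ge8$ and downwards while $u<8$. Positive levels are symmetric.

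On the times with $|u|<8$, the construction gives:

- (G3) $a$ is positive and increasing along $E_2$ followed by $E_3$. It is negative and decreasing along $E_4$ followed by $E_1$.

**The leaves $d$ and $e$.** Choose periodic functions such that $d'$ has the sign of $v-\frac{11}2$ and $e'$ has the sign of $v+\frac{11}2$, with simple zeros. Each of these two levels is crossed once in each direction. So $d$ and $e$ each have one maximum and one minimum, and (D1) and (D2) are immediate.

**The argument $v$ is driven.** For (D1), note that $u$ falls at the maximum $A_6$ and rises at the minimum $A_0$. At the other extrema of $v$ we have $d'<0<e'$, so one of the two leaves has the required sign.

For (D2), let $s\ne t$, $v(s)=v(t)$ and $v'(s)\ge v'(t)$.

- If $s$ is in the first half and $t$ is in the second, then $u(s)>u(t)$ by (G2). This includes all pairs with $|v|\ge\frac{11}2$, so assume $|v|<\frac{11}2$ from now on.
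- If $s$ is in the second half and $t$ is in the first, then $d(s)>d(t)$, because $d$ decreases all the way from $s$ to $t$.
- If both are in the same half, then $d$ and $e$ move in opposite directions between them. One of the two is larger at $s$.

**The argument $u$ is driven.** For (D1), note that $v$ rises at the minimum $A_2$, $v$ falls at the maximum $A_4$, and $a$ rises at the minimum $A_7$. The other three extrema are symmetric.

For (D2), let $s\ne t$, $u(s)=u(t)$ and $u'(s)\ge u'(t)$. If $s\in E_1$ or $t\in E_3$, then $v(s)>v(t)$ by (G1). This includes all pairs with $|u|\ge8$. For $|u|<8$, the remaining cases are as follows.

| Case | Parent that is larger at $s$ | Reason |
|---|---|---|
| $s\in E_3$ or $t\in E_1$ | $a$ | (G3), and $u$ is injective on $E_1$ and on $E_3$ |
| $s\in E_2,\ t\in E_4$ | $a$ | $a(s)>0>a(t)$ |
| $s\in E_4,\ t\in E_2$ | $b$ | $b(s)>0>b(t)$ |
| $s,t\in E_2$ | $a$ | $s$ is on the rising part, hence later |
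| $s,t\in E_4$ | $a$ | $s$ is on the rising part, hence earlier |

Lemma 4.1 completes the proof. ∎

### 4.3 The General Case

*Proof of Theorem 3.1(2).* Take a component that is not a symmetric spider. In each case below we apply Proposition 4.2. Arguments that are not mentioned have coordinate $0$ and the equation $x_i'=-x_i$.

*Case 1: the component contains a directed cycle of length $k\ge3$, or a cycle of length $k=2$ with one attack and one support.*

Let $\varphi=\pi/k$ if the number of attacks on the cycle is odd, and $\varphi=2\pi/k$ otherwise. Then $0<\varphi<\pi$. We can choose phases such that $x_i=\cos(t-\theta_i)$ satisfies $\gamma_{ij}x_j(t)=x_i(t+\varphi)$ for every edge $j\to i$ of the cycle. Then
$$\gamma_{ij}x_j=x_i\cos\varphi+x_i'\sin\varphi,$$
which gives (D1) and (D2) for all arguments on the cycle.

*Case 2: there is no such cycle.*

Every edge of the component lies on a cycle, so the component is symmetric and its underlying graph is a tree. Since it is not a spider, it has two vertices $u,v$ of degree at least 3. Each has two neighbours off the path between them. By changing the signs of coordinates, we may treat all edges of the tree as supports.

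If $u$ and $v$ are adjacent, use Proposition 4.3. Otherwise, let $z_0=u,z_1,\dots,z_k=v$ be the path, and use the same six functions.

Set first $z_j=u+\frac jk(v-u)$. Conditions (D1) and (D2) for $u$ concern only times with $u'=0$ and pairs of times with equal $u$. So they hold with $z_1$ in place of $v$. Likewise, $v$ is driven with $z_{k-1}$ in place of $u$.

Now replace $z_1,\dots,z_{k-1}$ with the periodic solution of the stable linear system
$$z_j'=\Lambda(z_{j-1}-2z_j+z_{j+1}).$$
It differs from the linear interpolation by $O(1/\Lambda)$ in the $C^1$ norm. So $u$ and $v$ remain driven for large $\Lambda$. ∎

## 5 Aggregation Functions for Symmetric BAGs

Guarantees for larger graph classes must use properties of the semantics. Symmetric BAGs are a natural class; they occur, for example, in truth discovery [17].

In this section, edges are unweighted and there are no self-loops. We assume that the aggregation function is *anonymous*, that is, it depends only on the multisets of supporters' and attackers' strength values. We also assume that it is $C^2$ on the open cube, with positive derivatives in supporters and negative derivatives in attackers.

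**Definition 5.1 (Rescaled Sum).** The aggregation function is a *rescaled sum* if there are $\lambda>0$ and a $C^1$ function $U:(0,1)\to\mathbb R$ with $U'>0$ such that the following holds on the open cube. For each fixed number of supporters and of attackers, the aggregate is a strictly increasing function of
$$\sum_{j\text{ supporter}}U(s_j)-\lambda\sum_{j\text{ attacker}}U(s_j).$$

**Theorem 5.2.** Under these assumptions, the following are equivalent.

1. For every symmetric BAG and every nondecreasing influence function, (1) has no nonconstant periodic solution in $(0,1)^n$, from any initial state.
2. The aggregation function is a rescaled sum.

We use the following case of the Hopf bifurcation theorem for multiple eigenvalues [2].

> Let a $C^2$ family of vector fields, with a real parameter, have a common equilibrium. Suppose that at one parameter value the Jacobian is invertible and has purely imaginary eigenvalues, all of which cross the imaginary axis transversally in the same direction. Then nonconstant periodic solutions exist arbitrarily close to this equilibrium and parameter value.

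*Proof.* (2 ⇒ 1) This is the energy argument of [3, 8]. Let $W_{ij}$ be $1$ for supports, $-\lambda$ for attacks and $0$ otherwise. Put $H_i=\sum_jW_{ij}U(\sigma_j)$. Then $\sigma_i'=\phi_i(H_i)-\sigma_i$ with $\phi_i$ continuous and nondecreasing.

On a periodic solution, $\sigma_i=\phi_i(H_i)$ at the extrema of $\sigma_i$. So $\phi_i$ has a bounded monotone right inverse $\psi_i$ on the range of $\sigma_i$. The expression
$$\sum_i\big(H_i-\psi_i(\sigma_i)\big)\,U'(\sigma_i)\,\sigma_i'$$
is positive whenever $\sigma'\ne0$. Its integral over a period is zero because $W$ is symmetric. Hence $\sigma$ is constant.

(1 ⇒ 2) Take a symmetric cycle of at least three arguments with arbitrary signs. Attach to each of them any number of private neighbours, by mutual attack or mutual support. Assign values $s_i\in(0,1)$ to all arguments. Let $P$ be the product, over the cycle, of the derivative of each aggregate with respect to the next argument. Let $Q$ be the corresponding product for the previous argument. These numbers have the same sign. We claim that $P=Q$.

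Suppose not. After a small change of the values, no aggregate on the cycle is zero. Repeat the pattern $N$ times around one long cycle, with $N$ even. Let $B_N$ be the matrix of derivatives of the aggregates on this cycle.

Decomposing by the rotational symmetry shows that the eigenvalues of $B_N$ are the solutions $\mu$ of
$$r(\mu)=P\zeta+Q/\zeta,\qquad \zeta^N=1,$$
where $r$ is a real nonconstant polynomial independent of $N$. Since $P\ne Q$, the right-hand sides lie on a nondegenerate ellipse, and they are real only for $\zeta=\pm1$. So the real eigenvalues lie in a finite set independent of $N$, while infinitely many eigenvalues occur as $N$ varies.

Only finitely many of them lie on any vertical line. Otherwise $r$ would map the whole line into the ellipse, although $r$ is unbounded on it. Hence some $B_N$ has an eigenvalue $\mu$ whose real part is neither zero nor an eigenvalue. The long cycle is bipartite, so its spectrum is symmetric and we may assume $\operatorname{Re}\mu>0$.

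Give the private neighbours their values as weights, with constant influence functions. Give the cycle arguments pairwise different new weights, with $w_i<s_i$ if their aggregate $a_i$ is positive and $w_i>s_i$ otherwise. For $k>0$, we can then choose a nondecreasing influence function $\iota_{w_i}$ that equals $s_i+k(a-a_i)$ near $a_i$.

The assigned values form an equilibrium, whose Jacobian on the cycle is $kB_N-I$. The bifurcation theorem applies at $k=1/\operatorname{Re}\mu$ and contradicts item 1. This proves $P=Q$.

Changing the private neighbours of one cycle argument changes only its own factor in $P/Q$. So the ratio of the derivatives of an aggregate with respect to two parents depends only on the values and signs of these two parents. Add a supporter of value $\frac12$ as a reference. It follows that the absolute derivatives of any aggregate are proportional to $m_+(s_j)$ for supporters and $m_-(s_j)$ for attackers, for two fixed positive continuous functions $m_\pm$.

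Now take a triangle in which arguments 1 and 2 attack each other and the other edges are supports. Here $P=Q$ reads
$$m_-(s_1)/m_+(s_1)=m_-(s_2)/m_+(s_2).$$
So $m_-=\lambda m_+$ for a constant $\lambda$. Choose $U$ with $U'=m_+$. In the coordinates $U(s_j)$, which range over a convex set, the gradient of the aggregate is everywhere a positive multiple of $(1,\dots,1,-\lambda,\dots,-\lambda)$. This is item 2. ∎

Product is not a rescaled sum. With one supporter and one attacker, its two derivatives have equal magnitude. Adding a supporter of strength $s$ multiplies only the first by $1-s$.

## 6 Related Work

Modular semantics are due to Mossakowski and Neuhaus [12]. Continuous models were introduced in [13] and extended to all basic modular semantics in [15]. Alfano et al. [1] refine the contraction condition by strongly connected components. They also give conditions for the discrete iteration on balanced and anti-balanced graphs, which depend on the weights. Wang and Shen [21] obtain convergence on all graphs by moving to a different, bilateral kind of semantics.

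The closest earlier result is Smillie's theorem [19]. Bounded solutions of sufficiently smooth tridiagonal systems with positive off-diagonal derivatives converge. In our terms, this is the case of a path. There it gives convergence without any assumption on the fixed points, which Theorem 3.1 does not. Fiedler and Gedeon constructed Lyapunov functions for paths [6] and for additive networks on trees [5]. Cohen and Grossberg [3] and Hopfield [8] treated additive networks with symmetric weights. Proposition 4.3 shows that additivity cannot simply be dropped on trees.

Counting sign changes relative to stationary solutions is a classical technique [10, 18, 19]. On a whole spider, the number of sign changes can increase. Our proof therefore counts them in a single leg, relative to a profile chosen at the maximum of the centre. Oscillation along feedback cycles, as in Case 1 of Section 4.3, is also classical [9]. To our knowledge, the result for spiders, the periodic solutions on all other trees and the necessity in Theorem 5.2 are new. The last step of that proof resembles the derivation of additive utilities from separability [4].

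Hirsch [7] showed that almost all bounded solutions of smooth irreducible cooperative systems approach the set of equilibria. Periodic solutions of cooperative systems, including ours on trees, cannot be attracting. A semantics, however, prescribes its initial state, so a guarantee for every BAG must also cover exceptional solutions.

## 7 Discussion and Future Work

With self-loops and edge weights unrestricted, continuization makes all monotone semantics settle exactly when the strongly connected components are symmetric spiders. With strict monotonicity and regular fixed points, it makes them converge on these graphs. Neither guarantee requires a more conservative influence function.

The necessity results have limits. Theorem 3.1(2) uses self-supports and aggregation functions built for the purpose, which need not satisfy further axioms such as anonymity or neutrality. If self-loops are forbidden, some further skeletons exclude periodic models. For example, with two arguments and no self-loops, the flow of (1) contracts area, whatever the signs. The exact class in that setting remains open. The periodic solutions in Theorem 5.2 need not pass through the initial weights.

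Finally, convergence of both models does not imply that they agree, as was tentatively suggested in [15]. Under DF-QuAD, let $a$ attack $b$, let $b$ support $c$, and let $c$ support itself, with weights $1,1,0$. The discrete model gives $c$ the strength 1 from the first step on. The continuous model has $b=e^{-t}$ and $c'=b(1-c)$, so $c\to1-1/e$. It would be useful to know on which graphs the two models must agree.
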